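\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\val}{\operatorname{val}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\Kt}{\operatorname{Kt}}
\newcommand{\out}{\mathit{out}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}

\title{{\sc Value} for Boolean games: FEXP-completeness\\ and the smallest game of a given value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a zero-sum game must be in order to have a prescribed value. Let $v=a/b\in(0,1)$ be in lowest terms and let $\delta=\min(v,1-v)$. The smallest win-lose game of value $v$ has
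\[
(1+o(1))\left(\frac1\delta+\frac{2\log b}{\log\log b}\right)
\]
strategies per player as $b\to\infty$, uniformly in $a$. The size of the smallest Boolean game of value $v$ is polynomially equivalent to $\Kt(v)+\log(1/\delta)$, where $\Kt$ is Levin's time-bounded Kolmogorov complexity. We also show that computing the value of a Boolean game is FEXP-complete, which answers a question of Ianovski. After a prefix of polynomial length, the digits of the value can spell the output of any exponential time computation.
\end{abstract}

\section{Preliminaries}

Ianovski \cite{I14} proved that comparing the value of a Boolean game with a threshold is EXP-complete, by adapting the argument of \cite{FKS} for circuit games. One of his tools is a game of any given rational value $v\in[0,1]$, of size polynomial in the number of digits of $v$. He closed by asking for the complexity of computing the value itself. We treat both matters as one question: which numbers are the values of small games?

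\begin{definition}
A \emph{Boolean game} is a propositional formula, the \emph{goal}, whose variables are divided between Player One and Player Two. The players set their variables simultaneously, possibly at random. The \emph{value} is the largest probability of satisfying the goal that One can guarantee. The \emph{size} is the number of variables plus the number of nodes in the syntax tree of the goal.

In a matrix game One picks a row and maximises, and Two picks a column. A \emph{win-lose game of order $N$} is an $N\times N$ matrix of zeros and ones.
\end{definition}

\begin{center}
\begin{tabular}{ll}
\multicolumn{2}{l}{{\sc Value}}\\ \hline
Input: & A Boolean game $G$.\\
Output: & The value of $G$, as a reduced fraction written in binary.
\end{tabular}
\end{center}

FEXP is the class of functions computable in time $2^{\mathrm{poly}(n)}$. Their outputs can be exponentially long, so a hardness result has content only if the reduction does very little to the answer. Ours maps instances in polynomial time and then deletes a prefix and a suffix of the answer.

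\begin{definition}
For a rational $v\in(0,1)$, let $\size(v)$ be the least size of a Boolean game of value $v$, and $\ord(v)$ the least order of a win-lose game of value $v$. Put $\delta(v)=\min(v,1-v)$.

Fix a universal Turing machine with polynomial slowdown. The \emph{Levin complexity} $\Kt(v)$ is the minimum of $\ell+\log T$ over programs of length $\ell$ that print a numerator and a denominator of $v$ within $T$ steps \cite{Levin}.
\end{definition}

Logarithms are to base two, and we write $\mu(T)=(\log T\cdot\log\log T)^2$. Theorem~\ref{thm:fexp} settles the complexity of {\sc Value}. Theorem~\ref{thm:size} determines $\size(v)$ up to a polynomial, and Theorem~\ref{thm:order} determines $\ord(v)$ asymptotically.

The closest earlier work is as follows. Fortnow, Impagliazzo, Kabanets and Umans \cite{FIKU} showed that approximating the value of a circuit game to inverse polynomial additive error is in promise-$S_2^p$. The leading digits of a value are therefore comparatively easy, and our constructions have to work around this. For win-lose games, Hansen, Ibsen-Jensen, Podolskii and Tsigaridas \cite{HIPT} constructed games of order $N$ whose optimal strategies need probabilities as small as $N^{-\Omega(N)}$. Related ill-conditioned matrices are due to H\aa stad \cite{Hastad} and to Alon and Vu \cite{AV}. Those results exhibit particular numbers with $\Omega(N\log N)$ digits, whereas we must hit a prescribed number exactly. The reciprocal of the value of a win-lose game is a fractional covering number, and the rationals arising in that form were studied in \cite{CFGG}.

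\subsection{From circuits to formulae}

A \emph{signed circuit} is a Boolean circuit $\Psi(x,y,r)$ of fan-in two, whose two output bits are read as an element of $\{-1,0,1\}$. Its size counts inputs and gates. Its \emph{game} is the matrix $A(x,y)=\EE_r\Psi(x,y,r)$, where $r$ is uniform.

Neither player can supply the values of the gates, since these depend on both moves. We leave them to chance, and use Tseitin's encoding \cite{Tseitin} to recognise when chance is right.

\begin{lemma}\label{lem:formula}
Let $A$ be the game of a signed circuit of size $g$. Let $u,P,d,e$ be positive integers with $d\le P$, $e\ge g+d$ and $2^{-d}\le u/2^P\le1-2^{-d}$. In time polynomial in $P+e$ we can construct a Boolean game of size $O(P+e)$ and value
\[
u/2^P+2^{-e}\val(A).
\]
\end{lemma}

\begin{proof}
One controls $x$ and Two controls $y$. A \emph{coin} is the exclusive or of two fresh variables, one belonging to each player. We use coins for $r$ and for the digits of a $P$-bit integer $R$. We use another $e-d$ coins, one for each gate and the rest as padding.

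Let $\mathit{Correct}$ say that every padding coin is false, and that every gate coin equals the result of applying its gate to the coins or variables feeding it. For each $x,y,r$, exactly one setting of these $e-d$ coins satisfies $\mathit{Correct}$. Let $\mathit{Plus}$ and $\mathit{Minus}$ say that the output coins read $1$ and $-1$ respectively. Let $\mathit{Low}$ and $\mathit{High}$ say that the leading $d$ bits of $R$ are all zero and all one respectively. The goal is
\[
\big(R<u\wedge\neg(\mathit{Low}\wedge\mathit{Correct}\wedge\mathit{Minus})\big)
\vee(\mathit{High}\wedge\mathit{Correct}\wedge\mathit{Plus}).
\]
Comparison with a constant has a formula of linear size, so the size is $O(P+e)$.

By the bounds on $u$, $\mathit{Low}$ implies $R<u$ and $\mathit{High}$ implies $R\ge u$. With uniform coins the goal therefore holds with probability $u/2^P+2^{-e}A(x,y)$. Either player can make the coins uniform and independent of $(x,y)$ by randomising their own halves. Hence both players can guarantee the stated value.
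\end{proof}

\subsection{Systems of inequalities}

A \emph{system} is a finite list of inequalities $L_y(z)\ge0$, with each $L_y$ affine, in a vector $z$ of nonnegative variables. One variable is called $\out$. We put $\viol(z)=\max(0,\max_y-L_y(z))$.

\begin{definition}
A system \emph{computes $w$ with sensitivity $\Lambda$ and mass $H$} if
\begin{enumerate}
\item it has a solution $z\ge0$ with $\out=w$ whose coordinates sum to at most $H$, and
\item every $z\ge0$ satisfies $\out\le w+\Lambda\viol(z)$.
\end{enumerate}
\end{definition}

The \emph{penalty game} of such a system has a row for each variable and at least one idle row. It has a column for each $L_y$ and at least one column for the form $L=0$. The entry in row $x$ and column $y$ is
\[
(\text{coefficient of $z_x$ in $L_y$})+\frac{L_y(0)}{H}+\frac{[x=\out]}{2\Lambda}.
\]
Idle rows have coefficient zero, and square brackets denote an indicator. The next lemma is the usual exact penalty argument.

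\begin{lemma}\label{lem:penalty}
The penalty game has value $w/(2\Lambda H)$. Every optimal strategy of One plays $\out$ with probability $w/H$.
\end{lemma}

\begin{proof}
Given a mixed strategy of One, let $z_x$ be $H$ times the probability of row $x$. Column $y$ pays $(L_y(z)+\out/(2\Lambda))/H$, so the strategy guarantees
\[
\frac1H\Big(\frac{\out}{2\Lambda}-\viol(z)\Big)\le\frac1H\Big(\frac{w}{2\Lambda}-\frac{\viol(z)}2\Big).
\]
The solution in the definition attains $w/(2\Lambda H)$, with the remaining probability on an idle row. Any strategy attaining this has $\viol(z)=0$ and hence $\out=w$.
\end{proof}

\subsection{Long computations}

The answer of a system appears in the value only after about $\log(\Lambda H)$ digits. If a computation is encoded by Horn clauses, as in \cite{FKS,I14}, errors can grow by a constant factor at every step, and $\log\Lambda$ can be proportional to the running time $T$. We need it to be polylogarithmic in $T$.

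We obtain this from low degree extensions, restricted to curves. The idea comes from interactive proofs, in particular the simulations of long computations in \cite{FL,FK,GKR}. We write it as a system of inequalities, and follow it with an exact division of two numbers that may each have about $T$ digits.

\begin{lemma}\label{lem:long}
Fix a Turing machine. Suppose that on an input of length $\ell\ge2$ it prints a rational $w\in[0,1]$ within $T\ge\ell+2$ steps. From the input and $T$ we can construct, in time polynomial in $\ell+\log T$, an integer $j=O(\log^2T)$ and a signed circuit of size $O(\ell/\log\ell+\mu(T))$ whose game has value $2^{-j}w$.
\end{lemma}

\begin{proof}
After modifying the machine and increasing $T$ polynomially, we may assume the following. The number $T$ is a power of two, and the run is a one-tape tableau of $T$ rows and $T$ columns. The head stays away from the two outer columns on either side, which are blank. The blank symbol is the digit $0$. Finally, $w=a/b$, where
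\[
a=\sum_{i=1}^n a_i2^{-i},\qquad b=\sum_{i=1}^n b_i2^{-i},\qquad b_1=1,\qquad n=T/8,
\]
and the binary digits $a_i,b_i$ occupy alternate cells of the last row, starting at a fixed place.

Let $M=T^2=2^m$. Take a field $\FF$ of order $2^k\ge6mM$ with $k=O(m)$. We choose $k$ to be twice a power of three, so that $\FF$ is given by the irreducible polynomial $X^k+X^{k/2}+1$. Regard the tableau symbols as elements of $\FF$, the digits being $0$ and $1$.

Number the cells $0,\dots,M-1$ row by row, and identify these numbers with the points of $\{0,1\}^m\subseteq\FF^m$. The content of cell $t$ is
\[
c_t=\varphi_t(c_{k_1},c_{k_2},c_{k_3}).
\]
For $t>T$ we take $k_i=t-T-2+i$, and $\varphi_t$ is the transition rule, extended by zero to $\FF^3$. For $t\le T$ we take $k_i=0$, and $\varphi_t$ is a constant read from the initial configuration.

Let $\chi_t$ be the multilinear polynomial that is $1$ at $t$ and $0$ at every other Boolean point. Put $S_t=\sum_{i<t}c_i\chi_i$. Then $S_0=0$ and
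\[
S_{t+1}(\alpha)=S_t(\alpha)+\chi_t(\alpha)\,\varphi_t\big(S_t(k_1),S_t(k_2),S_t(k_3)\big).
\]

\emph{The computation.} Introduce variables $z_{t,\alpha,\sigma}$ for $0\le t\le M$, $\alpha\in\FF^m$ and $\sigma\in\FF$. The intended value of $z_{t,\alpha,\sigma}$ is $[S_t(\alpha)\ne\sigma]$. Our first inequalities are
\begin{equation}\label{eq:init}
z_{0,\alpha,0}\le0.
\end{equation}
Fix distinct $\lambda_0,\dots,\lambda_3\in\FF$. For $t<M$ and $\alpha\in\FF^m$, let $C$ be the curve of degree at most three with $C(\lambda_0)=\alpha$ and $C(\lambda_i)=k_i$ for $i=1,2,3$. For every univariate polynomial $\pi$ of degree at most $3m$ we include
\begin{equation}\label{eq:step}
\Big(1-\frac1{2M}\Big)z_{t+1,\alpha,\sigma}\le\EE_{\lambda\in\FF}\;z_{t,C(\lambda),\pi(\lambda)},
\end{equation}
where
\[
\sigma=\pi(\lambda_0)+\chi_t(\alpha)\,\varphi_t\big(\pi(\lambda_1),\pi(\lambda_2),\pi(\lambda_3)\big).
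\]

The intended values satisfy \eqref{eq:init}. They also satisfy \eqref{eq:step}. If $\pi=S_t\circ C$, then $\sigma=S_{t+1}(\alpha)$ and the left side is zero. Otherwise $\pi$ and $S_t\circ C$ agree at no more than $3m$ points, so the right side is at least $1-1/(2M)$.

Now let $z\ge0$ violate no inequality by more than $\eta$, and put $\varepsilon_t=\max_\alpha z_{t,\alpha,S_t(\alpha)}$. We have $\varepsilon_0\le\eta$. Taking $\pi=S_t\circ C$ in \eqref{eq:step} gives $(1-1/(2M))\varepsilon_{t+1}\le\varepsilon_t+\eta$. Since $(1-1/(2M))^M\ge1/2$,
\begin{equation}\label{eq:error}
\varepsilon_M\le2(M+1)\eta\le4M\eta.
\end{equation}

\emph{The division.} Let $A_i$ be the variable $z_{M,t,0}$ for the cell $t$ holding $a_i$. Let $B_i$ be the variable $z_{M,t,1}$ for the cell $t$ holding $b_i$. Their intended values are $a_i$ and $1-b_i$. Add variables $f_1,\dots,f_{n+1}$, $h_1,\dots,h_{n+1}$ and $\out$, and for $1\le i\le n$ the inequalities
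\begin{align*}
2f_i&\le f_{i+1}+A_i,& 2f_i&\le f_{i+1}+1,& f_{n+1}&\le0,\\
2h_i&\ge h_{i+1}+\out-B_i,& 2h_i&\ge h_{i+1},& h_1&\le f_1.
\end{align*}
They are satisfied by
\[
\out=w,\qquad f_i=\sum_{l=i}^n a_l2^{i-l-1},\qquad h_i=w\sum_{l=i}^n b_l2^{i-l-1}.
\]

Suppose again that no inequality is violated by more than $\eta$. If $a_i=0$ then $A_i\le\varepsilon_M$, and if $b_i=1$ then $B_i\le\varepsilon_M$. Whatever the digits are, it follows that
\[
2f_i\le f_{i+1}+a_i+\varepsilon_M+\eta,\qquad
2h_i\ge h_{i+1}+b_i\cdot\out-\varepsilon_M-\eta.
\]
Unwinding these gives $f_1\le a+\varepsilon_M+2\eta$ and $h_1\ge b\cdot\out-\varepsilon_M-\eta$. As $h_1\le f_1+\eta$ and $b\ge1/2$, \eqref{eq:error} yields
\[
\out\le w+4\varepsilon_M+8\eta\le w+32M\eta.
\]

\emph{The circuit.} Name the variables by strings of $\nu=O(m^2)$ bits, leaving some string unused. Name the inequalities by strings of $O(m^2)$ bits. Unused names stand for idle rows and zero forms. All intended values lie in $[0,1]$, so the system computes $w$ with sensitivity $\Lambda=32M$ and mass $H=2^\nu$.

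If we write $2f_i$ and $2h_i$ as two terms each, every form has at most five signed terms. The reward for $\out$ is a sixth. On input $(x,y,r)$ the circuit uses three bits of $r$ to select one of eight slots, and it outputs zero on an empty slot. On a term that is a variable, it outputs the sign of the term if $x$ names that variable, and zero otherwise. For the average in \eqref{eq:step}, it first reads $\lambda$ from $r$. On a constant term it outputs the sign regardless of $x$. The factors $1-1/(2M)$, $1/H$ and $1/(2\Lambda)$ are produced by testing whether a further block of $r$ is zero.

The game of this circuit is one eighth of the penalty game. By Lemma~\ref{lem:penalty} its value is $2^{-j}w$ with $j=\nu+m+9$.

Evaluating $C$, $\pi$ and $\chi_t$ takes $O(m)$ field operations, each of which needs $O(m\log m\log\log m)$ gates \cite{Sch}. Looking up a symbol of the input takes $O(\ell/\log\ell+m)$ gates, because every function of $l$ bits has a circuit of size $O(2^l/l)$, constructible from its truth table in polynomial time \cite{Lup}. The rest takes $O(m^2)$ gates.
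\end{proof}

\subsection{Removing fractional payoffs}

The coins of Lemma~\ref{lem:formula} multiply the number of strategies, which we cannot afford when estimating $\ord(v)$. The next two lemmas only add a few strategies. Geometric weights were used to simulate numerical payoffs by win-lose ones in \cite{AKV}. Here we also need exact control of the value.

\begin{lemma}\label{lem:pad}
For every $L$ there is a probability vector $\omega$ of length $16(L+1)$ with the following property. For every multiple $c$ of $2^{-L}$ in $[1/4,3/4]$ there is a zero-one matrix $\Gamma_c$ such that all entries of $\omega^{\mathsf T}\Gamma_c$ and of $\Gamma_c\omega$ equal $c$.
\end{lemma}

\begin{proof}
Write $16c=c_0+\sum_{l\ge0}d_l2^{-l-1}$, with an integer $c_0\in[4,12]$ and binary digits $d_l$ that vanish for $l\ge L$. For $k,l\ge0$ put
\[
Z_{kl}=c_0+d_k+d_l-2d_{k+l}+d_{k+l+1}.
\]
This is symmetric in $k$ and $l$, and lies between $2$ and $15$. The sum $\sum_l2^{-l-1}(2d_{k+l}-d_{k+l+1})$ telescopes to $d_k$. Hence $\sum_l2^{-l-1}Z_{kl}=16c$ for every $k$.

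The entry $Z_{kl}$ does not depend on $l$ once $l\ge L$. We may therefore keep only the indices $0,\dots,L$, with weight $2^{-l-1}$ on $l<L$ and weight $2^{-L}$ on $L$. Replace each entry by a $16\times16$ circulant with $Z_{kl}$ ones in every row and column, and divide each weight evenly among its sixteen copies.
\end{proof}

Say that a matrix $G$ is \emph{$K$-blocked} if its rows and its columns can each be divided into $K$ classes, possibly empty, so that $G=B+D$. Here $B$ is a zero-one matrix, and $D$ has a constant value $D(I,J)$ on row class $I$ and column class $J$.

\begin{lemma}\label{lem:border}
Let $G=B+D$ be $K$-blocked, with $K\ge2$ and at most $n$ rows and $n$ columns. Suppose that $|D(I,J)|\le\Delta$ throughout, where $\Delta\ge1$. Let $0<\beta\le1/(100K\Delta)$ and $v_0\in[0.3,0.6]$, and suppose that $\beta$, $v_0$ and all $D(I,J)$ are multiples of $2^{-L}$. Put $\varepsilon=\beta/(1+\beta)$. Then there is a win-lose game of order $n+O(K^2L)$ and value
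\[
V=(1-\varepsilon^2)v_0+\varepsilon^2\val(G).
\]
\end{lemma}

\begin{proof}
Let $\mathcal S$ consist of the empty set, the set $\{1,\dots,K\}$ and its singletons. Start with $B$. Add a row $(I,S)$ and a column $(J,S')$ for all classes $I,J$ and all $S,S'\in\mathcal S$. An old row of class $I$ gets $[I\in S']$ against the column $(J,S')$. The row $(I,S)$ gets $[J\in S]$ against an old column of class $J$. The row $(I,S)$ gets
\begin{equation}\label{eq:corner}
v_0+\beta^2D(I,J)-\beta\big([I\in S']-v_0\big)-\beta\big([J\in S]-v_0\big)
\end{equation}
against the column $(J,S')$. We claim that this game has value $V$.

Let $w=\val(G)$, and let $\xi$ be an optimal strategy of One in $G$. Write $\bar\xi$ for the induced distribution on row classes, and put
\[
d_J=\sum_I\bar\xi(I)D(I,J),\qquad s_J=\varepsilon(v_0-w)+\beta d_J.
\]
We have $|s_J|\le\rho$, where $\rho=4\beta\Delta\le1/(25K)$. Choose $S$ to be $\{1,\dots,K\}$ with probability $v_0-\rho$, the singleton $\{J\}$ with probability $\rho+s_J$, and empty otherwise. This is a probability distribution, and $\Pr[J\in S]=v_0+s_J$.

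One plays $\xi$ with probability $\varepsilon$. Otherwise One plays $(I,S)$, with $I$ drawn from $\bar\xi$ and $S$ as above. Note that $(1-\varepsilon)\beta=\varepsilon$. Against an old column of class $J$, this strategy earns at least
\[
\varepsilon(w-d_J)+(1-\varepsilon)(v_0+s_J)=V.
\]
Against $(J,S')$ it earns
\[
\varepsilon\bar\xi(S')+(1-\varepsilon)\big(v_0+\beta^2d_J-\beta(\bar\xi(S')-v_0)-\beta s_J\big)
=v_0+\varepsilon\beta d_J-\varepsilon s_J=V.
\]
The construction is symmetric in rows and columns. The same calculation, starting from an optimal strategy of Two in $G$, holds One to at most $V$. This proves the claim.

Only the entries \eqref{eq:corner} are fractional. They are multiples of $2^{-3L}$ in $[1/4,3/4]$. Replace every new row and column by $16(3L+1)$ copies. Replace each such entry $c$ by the matrix $\Gamma_c$ of Lemma~\ref{lem:pad}, and duplicate the other entries. A player who chooses among the copies according to $\omega$ keeps their previous guarantee, so the value is still $V$. Finally, duplicate strategies to make the matrix square.
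\end{proof}

\subsection{Long numbers in few variables}

By Hadamard's inequality, a win-lose game of order $N$ has room for about $\frac12\log N$ digits per strategy. To reach that rate, we multiply by a large integer by applying a zero-one matrix and then its transpose.

\begin{lemma}\label{lem:short}
Let $p\ge7$ be a prime with $p\equiv3\pmod4$, and let $\kappa=(p+1)/4$. There are a power of two $E=p^{O(1)}$ and an integer $K=O(\log p)$ such that the following holds. For every rational $w\in[0,1]$ with denominator below $\kappa^p$, there is a $K$-blocked game $B+D$ of value $w/E$ with $2p+O(\log p)$ rows and columns. The entries of $D$ are multiples of $1/E$ of absolute value at most $p$.
\end{lemma}

\begin{proof}
For $1\le i,j\le p$, let $Q_{ji}=1$ if $j-i$ is a nonzero square modulo $p$, and $Q_{ji}=0$ otherwise. This is Paley's design \cite{Paley}: the matrix $Q^{\mathsf T}Q$ has $2\kappa-1$ on the diagonal and $\kappa-1$ elsewhere.

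Scale the numerator and denominator of $w$ by a common power of $\kappa$, to get $w=a/b$ with
\[
a=\sum_{i=1}^pa_i\kappa^{-i},\qquad b=\sum_{i=1}^pb_i\kappa^{-i}\ge1/\kappa.
\]
The digits $a_i,b_i$ lie in $\{0,\dots,\kappa-1\}$. Write them in binary as $a_i=\sum_ea_{ie}2^e$ and $b_i=\sum_eb_{ie}2^e$, where $0\le e\le\log\kappa$.

Take variables $x_0,\dots,x_p$, $y_1,\dots,y_p$, $f_e$, $h_e$ and $\out$. With $i$ and $j$ running from $1$ to $p$, consider the equations
\begin{align*}
y_j&=\sum_iQ_{ji}x_i,& x_{i-1}&=\sum_jQ_{ji}y_j-(\kappa-1)\sum_jx_j,\\
f_e&=\sum_ia_{ie}x_i,& h_e&=\sum_ib_{ie}x_i,\\
\out&=\sum_e2^ef_e,& 1&=\sum_e2^eh_e.
\end{align*}
There are as many equations as variables. The first line gives $x_{i-1}=\kappa x_i$, and the others then give $bx_0=1$ and $\out=ax_0=w$. So the solution is unique. It is nonnegative, and since $x_0\le\kappa$ its coordinates sum to $O(p^2)$.

Suppose that a real vector satisfies every equation to within $\eta$. Then $|x_{i-1}-\kappa x_i|\le(p+1)\eta$, and so $|x_i-\kappa^{-i}x_0|\le(p+1)\eta$. Consequently $|bx_0-1|$ and $|\out-ax_0|$ are $O(p^3\eta)$. As $a/b\le1$, we get $|\out-w|=O(p^3\eta)$.

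Let $r_l(z)$ denote the residual of the $l$th equation. The system is square and nonsingular. Hence there is an identity $\out-w=\sum_l\theta_lr_l(z)$, and the residuals can be prescribed freely. The estimate above therefore says that $\sum_l|\theta_l|=O(p^3)$.

We keep only one half of each equation. Put $L_l=-r_l$ if $\theta_l\ge0$, and $L_l=r_l$ otherwise. Then $\out=w-\sum_l|\theta_l|L_l(z)$. So the inequalities $L_l\ge0$ compute $w$, with a sensitivity $\Lambda$ and a mass $H$ that we can take to be powers of two, of size $p^{O(1)}$ and independent of $w$. By Lemma~\ref{lem:penalty}, the penalty game has value $w/E$ with $E=2\Lambda H$.

Let $x_1,\dots,x_p$ form one row class and $y_1,\dots,y_p$ another. Each of the two families of equations on the first line gives two column classes, according to the sign chosen. Put every other row and column in a class of its own. On each pair of classes, the entries are either all equal or take two values that differ by one. Let $D$ be the smallest entry on each pair of classes, and let $B$ be the remainder.
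\end{proof}

\section{Main results}

\begin{theorem}\label{thm:fexp}
Let $f$ map strings to rationals in $[0,1]$, and suppose that $f$ is computable in exponential time. There are a polynomial $P$ and a polynomial time map $x\mapsto G_x$ to Boolean games such that
\[
\val(G_x)=\frac12+2^{-P(|x|)}f(x).
\]
In particular, {\sc Value} is FEXP-complete.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:long} to a machine for $f$, padding very short inputs. We obtain a signed circuit of size $g$ whose game has value $2^{-j}f(x)$, with $g$ and $j$ polynomial in $|x|$. Choose $P$ with $P(|x|)\ge g+j+1$. Lemma~\ref{lem:formula}, with constant term $1/2$, $d=1$ and $e=P(|x|)-j$, gives $G_x$.

{\sc Value} is in FEXP, because we can write out the payoff matrix and solve a linear program. For hardness, let $F$ be a string function in FEXP, and let $f(x)$ be the binary fraction $0.F(x)1$. The numerator of $\val(G_x)$ is the string $1\,0^{P(|x|)-1}F(x)\,1$.
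\end{proof}

Some prefix is unavoidable. If $P(|x|)$ could always be replaced by $O(\log|x|)$, then the result of \cite{FIKU} quoted above would give $\mathrm{EXP}=S_2^p$.

Optimal strategies carry the same information as the value. An optimal strategy of One in $G_x$ induces an optimal strategy in the penalty game, since Two is free to randomise the coins. By Lemma~\ref{lem:penalty}, it plays $\out$ with probability exactly $f(x)/H$.

When we ask only whether a small game exists, the prefix can be written into the goal. This gives the following characterisation.

\begin{theorem}\label{thm:size}
There is a constant $c$ such that the following hold for every rational $v\in(0,1)$.
\begin{enumerate}
\item If a program of length $\ell\ge2$ prints $v$ within $T\ge4$ steps, then
\[
\size(v)\le c\left(\frac{\ell}{\log\ell}+(\log T\cdot\log\log T)^2+\log\frac1{\delta(v)}\right).
\]
\item If $s=\size(v)$, then $\delta(v)\ge2^{-s}$, and a program of length at most $cs\log s$ prints $v$ within $2^{cs}$ steps.
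\end{enumerate}
Consequently, with $k=\Kt(v)+\log(1/\delta(v))$,
\[
\Omega(k/\log k)\le\size(v)\le O(k^2\log^2k).
\]
\end{theorem}

\begin{proof}
For the first part, put
\[
d=\lceil\log(1/\delta(v))\rceil+1,\qquad X=\ell/\log\ell+\mu(T)+d,\qquad P=\lceil c_1X\rceil,
\]
where $c_1\ge1$ is a constant to be chosen. Split $v$ into its first $P$ digits and the rest:
\[
u=\lfloor2^Pv\rfloor,\qquad w=2^Pv-u.
\]
Since $P\ge d$ and $\delta(v)\ge2^{1-d}$, we have $2^{-d}\le u/2^P\le1-2^{-d}$.

A fixed machine, given the program and $P$ in binary, prints $w$ in $(T+\ell+P)^{O(1)}$ steps. Its input has length $O(\ell+\log P)$. Lemma~\ref{lem:long} gives a signed circuit of size $g$ whose game has value $2^{-j}w$, where
\[
g+j+d\le c_2\big(X+\mu(P)\big)
\]
for a constant $c_2$ that does not depend on $c_1$. As $\mu(P)=o(P)$, the right side is at most $P$ once $c_1$ is large enough. Now apply Lemma~\ref{lem:formula} with $e=P-j$. The resulting game has size $O(P)$ and value $(u+w)/2^P=v$.

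For the second part, take a game of size $s$ and value $v$. Since $v>0$, every move of Two loses to some move of One. Uniform play by One therefore shows that $v\ge2^{-s}$. By symmetry, $1-v\ge2^{-s}$. The game has a description of $O(s\log s)$ bits, from which its value can be computed in time $2^{O(s)}$.

The final bounds follow from the two parts and the definition of $\Kt$.
\end{proof}

A \emph{circuit game} is defined like a Boolean game, with a circuit in place of the goal formula.

\begin{corollary}\label{cor:size}
\begin{enumerate}
\item Every fraction $v=a/b\in(0,1)$ with $b\ge4$ has
\[
\size(v)=O\big(\log b/\log\log b+\log(1/\delta(v))\big).
\]
For almost all fractions with denominator at most $b$, the size is $\Theta(\log b/\log\log b)$.
\item For every circuit game of size $s$ there exists a Boolean game of size $O(s^2\log^2s)$ with exactly the same value.
\end{enumerate}
\end{corollary}

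\begin{proof}
For the first upper bound, use a program that contains $a$ and $b$. There are $\Theta(b^2)$ fractions in $(0,1)$ with denominator at most $b$, and almost all of them have $\delta(v)\ge1/\log b$. There are only $2^{O(s\log s)}$ games of size at most $s$, which gives the lower bound.

For the second statement, the values $0$ and $1$ are trivial. For any other value, the proof of the second part of Theorem~\ref{thm:size} applies to circuit games as well. Then use the first part.
\end{proof}

The number of strategies behaves differently. Asymptotically it depends only on the denominator of $v$ and on the distance of $v$ from $0$ and $1$.

\begin{theorem}\label{thm:order}
Let $v=a/b\in(0,1)$ be in lowest terms. As $b\to\infty$, uniformly in $a$,
\[
\ord(v)=(1+o(1))\left(\frac1{\delta(v)}+\frac{2\log b}{\log\log b}\right).
\]
\end{theorem}

\begin{proof}
Exchanging the players shows that $\ord(v)=\ord(1-v)$. So assume $v\le1/2$, and put $r=1/v=1/\delta(v)$.

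\emph{Lower bound.} Let $A$ be a win-lose game of order $N$ and value $v$. Uniform play shows that $r\le N$. The number $r$ is the optimum of the linear program
\[
\text{minimise }\sum_ix_i\quad\text{subject to }x\ge0,\quad x^{\mathsf T}A\ge\mathbf1^{\mathsf T}.
\]
Take an optimal vertex $x$. Its support, together with a suitable set of tight columns, gives a nonsingular square submatrix $A'$. By Cramer's rule $r\det A'$ is an integer. Hence $a\le|\det A'|$ and $b=ra\le N|\det A'|$.

Every row of $A'$ has a one in a tight column, so $x_i\le1$ for all $i$. Call a row \emph{heavy} if $x_i\ge1/\log N$, and let $h$ be the number of heavy rows. Then $h\ge r-N/\log N$. Each column of $A'$ has at most $\log N$ ones in heavy rows, so these rows contain at most $N\log N$ ones of $A'$ in all.

By the inequality of the means, the product of the squared lengths of the heavy rows is at most $(N\log N/h)^h\le(\mathrm e\log N)^N$. The last bound also holds when $h=0$. Every other row has squared length at most $N$. Hadamard's inequality now gives
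\[
2\log b\le(N-h+2)\log N+N\log(\mathrm e\log N)\le(N-r)\log N+O(N\log\log N).
\]
Thus $N\to\infty$ with $b$, and
\[
(1+o(1))N\ge r+\frac{2\log b}{\log N}.
\]
If $N\le\log b$, this is the required bound. If $N>\log b$, then $\log b/\log\log b=o(N)$, and the bound follows from $N\ge r$.

\emph{Upper bound.} Fix $\gamma>0$ and let $b$ be large. We first treat any $v\in[1/3,1/2]$ whose denominator is at most $b$. By the prime number theorem for arithmetic progressions, there is a prime $p\equiv3\pmod4$ with
\[
(1+\gamma)\frac{\log b}{\log\log b}\le p\le(1+2\gamma)\frac{\log b}{\log\log b}.
\]
Take $\kappa$, $E$ and $K$ from Lemma~\ref{lem:short}. Let $\beta$ be the largest power of two that is at most $1/(100Kp)$, and let $\varepsilon=\beta/(1+\beta)$. Let $L$ be the least integer with $2^{-L}\le\varepsilon^2/E$, so that $L=O(\log p)$.

Let $v_0$ be the largest multiple of $2^{-L}$ with $(1-\varepsilon^2)v_0\le v$. Then $v_0\in[0.3,0.6]$, and
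\[
w=\frac{E}{\varepsilon^2}\big(v-(1-\varepsilon^2)v_0\big)
\]
lies in $[0,1]$. Since $1/\varepsilon$ is an integer, the denominator of $w$ is at most $b2^L$. This is less than $\kappa^p$, because $p\log\kappa\ge(1+\gamma-o(1))\log b$.

Lemma~\ref{lem:short} gives a $K$-blocked game of value $w/E$. Lemma~\ref{lem:border}, with $\Delta=p$, turns it into a win-lose game of order $2p+O(\log^3p)$ and value
\[
(1-\varepsilon^2)v_0+\varepsilon^2w/E=v.
\]

Finally, suppose $v<1/3$. Put $k=\lfloor r\rfloor-2$ and $v'=1/(r-k)=a/(b-ka)$. Then $v'\in(1/3,1/2]$ and its denominator is at most $b$, so the construction above gives a game of value $v'$. Form the block diagonal matrix of this game and the $k\times k$ identity matrix. The linear program in the lower bound splits over diagonal blocks, so the reciprocal of the value is $1/v'+k=r$. The order is at most $r+2p+O(\log^3p)$. As $\gamma$ was arbitrary, the theorem follows.
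\end{proof}

\begin{corollary}
Every fraction in $[1/3,2/3]$ with denominator at most $N^{(1/2-o(1))N}$ is the value of a win-lose game of order $N$. The number of distinct values of win-lose games of order $N$ is $N^{(1+o(1))N}$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:order}, since duplicating strategies does not change the value. There are $\Theta(b^2)$ fractions in $[1/3,2/3]$ with denominator at most $b$, which gives the lower bound on the count. For the upper bound, the inequality $b\le N|\det A'|$ shows that no value has denominator above $N^{1+N/2}$.
\end{proof}

Theorem~\ref{thm:order} also counts the variables of a Boolean game. Every matrix game has a square subgame of the same value \cite{SS}, and every zero-one matrix whose dimensions are powers of two is the matrix of some goal. So if the length of the goal is unrestricted, a Boolean game of value $v$ needs exactly $\lceil\log\ord(v)\rceil$ variables per player.

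\section{Future directions}

Theorem~\ref{thm:size} is tight up to a constant factor in the length of the program, but it leaves a roughly quadratic gap in $\log T$. We do not know whether the term $\mu(T)$ can be replaced by $O(\log T)$. If it can, then $\size(v)$ is determined up to a constant factor for every $v$.

The second part of Corollary~\ref{cor:size} is an existence statement, since the construction needs the leading digits of the value. A polynomial time translation would show that additive approximation is as hard for Boolean games as it is for circuit games.

Finally, Theorem~\ref{thm:fexp} leaves open the problem of finding an equilibrium in a Boolean game that is not zero-sum. The associated decision problems studied in \cite{I17} are mostly complete for NEXP or coNEXP, and there the difficulty of reducing search to decision that was raised in \cite{I14} remains.

\begin{thebibliography}{99}

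\bibitem{AKV} T. Abbott, D. Kane and P. Valiant. On the complexity of two-player win-lose games. In \emph{FOCS}, 2005.

\bibitem{AV} N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory, Series A} 79, 1997.

\bibitem{CFGG} F. R. K. Chung, Z. F\"uredi, M. R. Garey and R. L. Graham. On the fractional covering number of hypergraphs. \emph{SIAM Journal on Discrete Mathematics} 1, 1988.

\bibitem{FK} U. Feige and J. Kilian. Making games short. In \emph{STOC}, 1997.

\bibitem{FKS} J. Feigenbaum, D. Koller and P. Shor. A game-theoretic classification of interactive complexity classes. In \emph{Structure in Complexity Theory}, 1995.

\bibitem{FIKU} L. Fortnow, R. Impagliazzo, V. Kabanets and C. Umans. On the complexity of succinct zero-sum games. \emph{Computational Complexity} 17, 2008.

\bibitem{FL} L. Fortnow and C. Lund. Interactive proof systems and alternating time-space complexity. \emph{Theoretical Computer Science} 113, 1993.

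\bibitem{GKR} S. Goldwasser, Y. T. Kalai and G. N. Rothblum. Delegating computation: interactive proofs for muggles. \emph{Journal of the ACM} 62, 2015.

\bibitem{HIPT} K. A. Hansen, R. Ibsen-Jensen, V. V. Podolskii and E. Tsigaridas. Patience of matrix games. \emph{Discrete Applied Mathematics} 161, 2013.

\bibitem{Hastad} J. H\aa stad. On the size of weights for threshold gates. \emph{SIAM Journal on Discrete Mathematics} 7, 1994.

\bibitem{I14} E. Ianovski. {\sc DValue} for Boolean games is EXP-complete. arXiv:1403.7428, 2014.

\bibitem{I17} E. Ianovski. Complexity of mixed equilibria in Boolean games. arXiv:1702.03620, 2017.

\bibitem{Levin} L. A. Levin. Randomness conservation inequalities; information and independence in mathematical theories. \emph{Information and Control} 61, 1984.

\bibitem{Lup} O. B. Lupanov. On a method of circuit synthesis. \emph{Izvestiya VUZ, Radiofizika} 1, 1958.

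\bibitem{Paley} R. E. A. C. Paley. On orthogonal matrices. \emph{Journal of Mathematics and Physics} 12, 1933.

\bibitem{Sch} A. Sch\"onhage. Schnelle Multiplikation von Polynomen \"uber K\"orpern der Charakteristik 2. \emph{Acta Informatica} 7, 1977.

\bibitem{SS} L. S. Shapley and R. N. Snow. Basic solutions of discrete games. In \emph{Contributions to the Theory of Games I}, 1950.

\bibitem{Tseitin} G. S. Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic II}, 1968.

\end{thebibliography}
\end{document}
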